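# A Short Regret Analysis for Combinatorial Causal Bandits without Graph Skeleton

Claude

*Autonomous unpublished manuscript*

**Abstract.** In combinatorial causal bandits (CCB), an agent repeatedly fixes some variables of a causal model in order to maximize a reward variable. Feng, Xiong and Chen gave an algorithm, BGLM-OFU-Unknown, for binary generalized linear models (BGLMs) with an unknown graph on $n$ variables. Their main theorem bounds its regret by $O(\frac{L}{\kappa}n^{3/2}\sqrt T\ln T)$ under a weight gap assumption, omitting terms of order $o(\sqrt T\ln T)$. We give a short, self-contained proof of this theorem for the same algorithm. One union bound and a triangular system replace the second-order analysis of the estimator and the random matrix inequality, and two hypotheses become unnecessary. We also show that the algorithm's confidence sets can be empty when $T$ is polynomial in $n$. A variant of the algorithm attains the same bound in that range too.

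## 1 Introduction

In a multi-armed bandit problem, an agent chooses an action in each of $T$ rounds and competes with the best fixed action. In causal bandits (Lattimore et al., 2016), the actions are interventions on a causal graph, and all variables are observed. If many variables can be set at once, there are exponentially many actions. Feng and Chen (2023) showed that a BGLM with a known graph can nevertheless be learned with regret polynomial in the graph size.

Feng, Xiong and Chen (2024), abbreviated FXC below, removed the need to know the graph. Their algorithm finds ancestors by atomic interventions and then plays optimistically. The hard step in its analysis is *coverage*: the confidence ellipsoids must contain the true weights. FXC prove a small-ball estimate under a non-degeneracy assumption and pass it to an inequality of Lecué and Mendelson. The resulting eigenvalue bound is then used in a normality-type theorem for the estimator, which needs second derivatives of the link functions.

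We replace this chain by two observations. First, the regressors are binary. Their inner products with the estimation error can therefore be rounded simultaneously, by moving to a vertex of a polytope, and there are few possible vertices. Second, the atomic interventions used to find the ancestors already explore every direction, because their effects form a nearly triangular matrix with unit diagonal. The only probabilistic inequalities we use are those of Hoeffding and Ville.

Our contributions are:

- **(a)** a complete proof of the main theorem of FXC, without second derivatives or the non-degeneracy assumption (Theorem 5, proved in Appendix A);
- **(b)** an example in which coverage fails at a polynomial horizon, which explains the large additive constant among our lower-order terms (Proposition 6);
- **(c)** a variant of the algorithm that has the same leading term and no such constant (Theorem 8).

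Parts (b) and (c) are not needed for (a).

## 2 Related Works

Two lines of research bear on this paper.

### 2.1 Causal Bandits

Lu et al. (2021) and Konobeev et al. (2023) treat unknown graphs by searching for the parents of the reward. Yan and Tajer (2024) treat linear structural equations with soft interventions. For the BGLM theorem, the only earlier proof we know is that of FXC, which imports three lemmas from Feng and Chen (2023). Its estimation lemma goes back to Li et al. (2017).

We keep the optimistic outline of that proof and reprove three known ingredients briefly. Lemma 1(i) is FXC's analysis of their ancestor test. Lemma 3 is a form of the smoothness property of Li et al. (2020) and Feng and Chen (2023), based on the random thresholds of Kempe et al. (2003). Lemma 4 is the elliptical potential argument (Dani et al., 2008; Abbasi-Yadkori et al., 2011). The new steps are Lemma 1(ii) and the proof of Lemma 2.

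### 2.2 Confidence Sets under Adaptive Sampling

The usual squared confidence radius has order $n\ln T$ (Abbasi-Yadkori et al., 2011). Using it here would give $n^2$ in place of $n^{3/2}$. The closest result to Lemma 2 is due to Lattimore and Szepesvári (2017), who remove the dimension factor asymptotically for finite-armed linear bandits by peeling. Ben Yahmed et al. (2026) dispense with coverage on curved action sets, a condition that excludes polytopes.

Section 5 combines optimistic likelihood sets (Liu et al., 2022), sums of widths (Russo and Van Roy, 2013), and weights that depend on both variance and uncertainty (Zhou and Gu, 2022). Foster and Krishnamurthy (2021) use the same comparison of Hellinger distance with triangular discrimination, and Bakhtiari et al. (2026) give related localized bounds. Up to its constant, Lemma 7 follows from Lemma D.2 of Foster et al. (2024), which builds on Jayram (2009). We include a direct proof.

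## 3 Model

**Causal Models.** An unknown directed acyclic graph has binary nodes $X_1,\dots,X_n$ and $Y$. The node $Y$ has no children, and $X_1\equiv1$ is a parent of every other node. Throughout, $X$ ranges over the $n$ nodes other than $X_1$. In a BGLM,
$$\Pr\{X=1\mid \mathrm{Pa}(X)=v\}=f_X(\theta_X^*\cdot v),$$
where the link $f_X$ is known and nondecreasing, and the weights $\theta_X^*\in[0,1]^{\mathrm{Pa}(X)}$ are unknown. FXC add independent zero-mean noise to this probability; we have integrated it out. Let $\theta^*_{\min}$ be the smallest edge weight.

Equivalently, each node draws an independent uniform threshold $\gamma_X\in[0,1]$ and takes the value $1$ when $\gamma_X\le f_X(\theta_X^*\cdot v)$. This rule also defines the model for candidate weights at which $f_X$ leaves $[0,1]$.

Let $A(X_j)$ be the set of ancestors of $X_j$, and let $A(Y)=\{X_1,\dots,X_n\}$. We extend $\theta_X^*$ to $A(X)$ by zeros. For a positive semidefinite matrix $M$, write $\|u\|_M^2=u^\top Mu$.

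**Combinatorial Causal Bandits.** An action fixes the values of some of $X_2,\dots,X_n$. The action set $\mathcal A$ contains the null intervention and all atomic interventions. After playing $a_t$ in round $t$, the agent sees the value $X^{(t)}$ of every node. Let $\sigma(a,\theta)$ be the mean of $Y$ under action $a$ and weights $\theta$. The regret is
$$R(T)=\mathbb E\sum_{t=1}^T\Big(\max_{a\in\mathcal A}\sigma(a,\theta^*)-\sigma(a_t,\theta^*)\Big).$$

We take $T\ge2$ and $n\ge3$. For $n=1$ there is only one action. For $n=2$, the action $do(X_2=1)$ is optimal for all weights, so with it as the tie-breaking and default choice, no regret arises after initialization.

## 4 BGLM CCB with a Minimum Weight Gap

We use two of the hypotheses of FXC.

**Assumption 1.** Each $f_X$ is differentiable and $f_X'\le L$.

**Assumption 2.** There is $\kappa>0$ such that $f_X'(\theta\cdot v)\ge\kappa$ for all $X$, all $v\in[0,1]^{\mathrm{Pa}(X)}$ and all $\theta$ with $\|\theta-\theta_X^*\|_2\le1$.

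In particular, $f_X'\ge\kappa$ on $[0,\|\theta_X^*\|_1]$. Varying the weight of $X_1$ also gives
$$f_X'\ge\kappa\quad\text{on }[\theta_X^*\cdot v-1,\ \theta_X^*\cdot v+1]\quad\text{for every binary } v \text{ with } v_1=1. \tag{1}$$
FXC further assume that $f_X''$ is bounded, and that each ancestor remains random given the other ancestors. We need neither condition. We keep their convention that $f_X$ has range $\mathbb R$.

Here is their algorithm. It takes constants $c_0,c_1>0$ and sets
$$m=c_0\sqrt T\in\mathbb N,\qquad \tau=c_1T^{-1/5},\qquad T_0=2(n-1)m,\qquad \rho=\frac3\kappa\sqrt{\ln(3n\sqrt T)}.$$

> **Algorithm 1: BGLM-OFU-Unknown (FXC)**
>
> 1. For each $i\ge2$, play $do(X_i=1)$ and $do(X_i=0)$ for a block of $m$ rounds each. Let $D_{ij}$ be the mean of $X_j$ in the first block minus its mean in the second.
> 2. For distinct $i,j\ge2$, declare $X_i$ an ancestor of $X_j$ if $D_{ij}>\tau$. Take the transitive closure and add $X_1$ to obtain $\widehat A(X_j)$. Set $\widehat A(Y)=A(Y)$.
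> 3. Play the null intervention through round $T_1\ge T_0$.
> 4. In each round $t>T_1$, do the following for every $X$. Let $V_{s,X}$ list the values of $\widehat A(X)$ in round $s$, with $V_{s,X}=0$ if $X$ was intervened on. Put $M_{t,X}=\sum_{s<t}V_{s,X}V_{s,X}^\top$ and solve
> $$\sum_{s<t}\big(X^{(s)}-f_X(\hat\theta_{t,X}\cdot V_{s,X})\big)V_{s,X}=0. \tag{2}$$
> Let $\mathcal C_{t,X}=\{\theta\in[0,1]^{\widehat A(X)}:\|\theta-\hat\theta_{t,X}\|_{M_{t,X}}\le\rho\}$. Then choose $(a_t,\tilde\theta_t)$ maximizing $\sigma$ over $\mathcal A\times\prod_X\mathcal C_{t,X}$, and play $a_t$.

FXC choose $T_1=T_0+O(\ln T)$; our proof allows any $T_1\ge T_0$. If the declared relation has a cycle or a confidence set is empty, any action may be played. Equation (2) is always solvable. Indeed, if $F'=f_X$, then $xz-F(z)\to-\infty$ as $|z|\to\infty$ for $x\in\{0,1\}$. So $\sum_{s<t}\big(X^{(s)}\theta\cdot V_{s,X}-F(\theta\cdot V_{s,X})\big)$ attains its maximum.

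The *weight gap assumption* is $\kappa\theta^*_{\min}\ge2\tau$, or equivalently
$$T\ge32\big(c_1/(\kappa\theta^*_{\min})\big)^5. \tag{3}$$
Under it, the atomic interventions both reveal the ancestors and explore every direction.

**Lemma 1 (Initialization).** Assume (3). There is an event $\mathcal E$, determined by the first $T_0$ rounds and of probability at least $1-2n^2e^{-m\tau^2}$, on which:

(i) $\widehat A(X)=A(X)$ for all $X$;

(ii) if $\tau\le4^{-n}$, then $\|u\|_{M_{t,X}}\ge\frac12 4^{-n}\sqrt m\,\|u\|_1$ for all $X$, all $u$ and all $t>T_0$.

Let $K=\lceil\log_2T\rceil$. Fix $T_*=T_*(n,\kappa,c_0,c_1)\ge1$ such that every $T\ge T_*$ satisfies
$$T\ge\max\{n,\kappa\},\qquad \tau\le4^{-n},\qquad m>4^{2n+1}\rho^2,\qquad \big(2^n(4K+3)\big)^n\le T^3. \tag{4}$$

**Lemma 2 (Coverage).** Assume (3) and $T\ge T_*$. Outside an event of probability at most $1/T$, the event $\mathcal E$ implies that $\theta_X^*\in\mathcal C_{t,X}$ for all $X$ and all $T_1<t\le T$.

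Two standard facts turn coverage into a regret bound.

**Lemma 3 (Smoothness).** For any action $a$ and any weights $\theta_X\in[0,1]^{A(X)}$,
$$|\sigma(a,\theta)-\sigma(a,\theta^*)|\le\sum_X\mathbb E\min\{1,\ L|(\theta_X-\theta_X^*)\cdot V_X|\}.$$
Here $V_X$ lists the values of $A(X)$ in the true model under $a$, with $V_X=0$ if $a$ fixes $X$.

**Lemma 4 (Potential).** Let $d\le n$ and $\beta\ge1$. Suppose $u_t\in[-1,1]^d$ and $W_t\in[-B,B]^d$ satisfy $\sum_{s<t}(u_t\cdot W_s)^2\le\beta$ for all $t\le T$. Then
$$\sum_{t\le T}\min\{1,(u_t\cdot W_t)^2\}\le4\beta n\ln(1+nB^2T).$$

**Theorem 5 (Regret Bound of BGLM-OFU-Unknown).** Under Assumptions 1 and 2, for every $T$ satisfying (3), Algorithm 1 has
$$R(T)\le40\,\frac L\kappa\,n^{3/2}\sqrt T\ln T+T_1+2n^2Te^{-c_0c_1^2T^{1/10}}+T_*.$$

**Remark.** With FXC's choice of $T_1$, the last three terms are $O(\sqrt T)$, hence $o(\sqrt T\ln T)$. Omitting them gives the main theorem of FXC (their Section 5), for the same algorithm and the same range of $T$. None of these terms depends on the graph, the weights or the reward gaps. For fixed $\kappa,c_0,c_1$, one can take $T_*=e^{O(n^2)}$. The next section explains this constant and removes it.

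## 5 BGLM CCB at Polynomial Horizons

The proof in FXC displays no term like $T_*$. However, it applies a dimension-free bound on the estimation error to all directions at once, and this is invalid when $n$ is large compared with $\ln T$. In that range, Algorithm 1 may have no feasible weights to optimize over.

**Proposition 6.** Let every link be the identity, and let every node $X$ have the single parent $X_1$, with weight $1/2$. Take $\kappa=c_0=c_1=1$, $T=n^{20}$ and $T_0\le T_1<T$. As $n\to\infty$, the set $\mathcal C_{T_1+1,Y}$ is empty with probability at least $1/2-o(1)$.

This instance satisfies the hypotheses of FXC, including (3). So no argument can establish coverage for Algorithm 1 throughout the range (3). Enlarging $\rho$ to the usual radius would cost a factor $\sqrt n$. We avoid that cost by using likelihoods.

Let $\Theta_X$ consist of all $\theta\in[0,1]^{\widehat A(X)}$ such that $f_X'\ge\kappa$ on $[0,\|\theta\|_1]$ and $f_X(\theta\cdot v)\in[0,1]$ for every binary $v$ with $v_1=1$. On $\mathcal E$ this set contains $\theta_X^*$. For $\theta,\theta'\in\Theta_X$ and such $v$,
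$$\kappa|(\theta-\theta')\cdot v|\le|f_X(\theta\cdot v)-f_X(\theta'\cdot v)|\le\min\{1,\ L|(\theta-\theta')\cdot v|\}. \tag{5}$$
Thus $\kappa|\theta_1-\theta_1'|\le1$. Also $0\le\kappa\theta_i\le f_X(\theta_1+\theta_i)-f_X(\theta_1)\le1$ for $i>1$. Hence $\kappa\Theta_X$ lies in a cube of side $1$. Divide it into cells of side $(nT)^{-2}$, and choose one point of $\Theta_X$ for each nonempty cell. This gives a set $\mathcal N_X$ of at most $(nT)^{2n}$ weight vectors.

> **Algorithm 2: BGLM-Likelihood-Unknown**
>
> 1. Run steps 1 and 2 of Algorithm 1. Set $\alpha=3n\ln(nT)$ and $\mathcal C_{T_0+1,X}=\mathcal N_X$.
> 2. In each round $t>T_0$, choose $(a_t,\tilde\theta_t)$ maximizing $\sigma$ over $\mathcal A\times\prod_X\mathcal C_{t,X}$, and play $a_t$.
> 3. After the round, let $\mathcal L_{t,X}(\theta)=\prod_s\Pr_\theta\{X=X^{(s)}\mid V_{s,X}\}$, over the rounds $T_0<s\le t$ in which $X$ was not intervened on. Set
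> $$\mathcal C_{t+1,X}=\Big\{\theta\in\mathcal C_{t,X}:\mathcal L_{t,X}(\theta)\ge e^{-\alpha}\max_{\theta'\in\mathcal N_X}\mathcal L_{t,X}(\theta')\Big\}.$$

The saving comes from adding the errors of different nodes in squares. Let
$$h(p,q)=1-\sqrt{pq}-\sqrt{(1-p)(1-q)}$$
be the squared Hellinger distance between two Bernoulli laws, and let $\mathrm{TV}$ denote total variation distance.

**Lemma 7.** Let $P$ and $Q$ generate a binary string one bit at a time, with success probabilities $p_j(x_{<j})$ and $q_j(x_{<j})$. Then
$$\mathrm{TV}(P,Q)\le5\Big(\mathbb E_P\sum_jh(p_j,q_j)\Big)^{1/2}.$$

**Theorem 8.** There is an absolute constant $C$ such that, under Assumptions 1 and 2 and for every $T$ satisfying (3), Algorithm 2 has
$$R(T)\le C\,\frac L\kappa\,n^{3/2}\sqrt T\ln T+2c_0n\sqrt T+2n^2Te^{-c_0c_1^2T^{1/10}}.$$

No terms are omitted here. The last two are the cost of the ancestor test, which FXC also pay. The proofs are in Appendix B.

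## 6 Future Work

Both algorithms optimize jointly over actions and weights, and we make no claim of computational efficiency. It would be useful to obtain Theorem 8 with an oracle that optimizes over actions only. Our arguments also leave open FXC's question of whether the weight gap assumption can be removed at the $\sqrt T$ rate.

# Appendix

We use three textbook facts.

- *Hoeffding's lemma:* if $\eta$ is centered and lies in an interval of length $1$, then $\mathbb Ee^{z\eta}\le e^{z^2/8}$.
- *Hoeffding's inequality:* a sum of independent variables with ranges of lengths $r_i$ deviates from its mean by at least $x$ with probability at most $2\exp(-2x^2/\sum r_i^2)$.
- *Ville's inequality:* a nonnegative supermartingale starting at $1$ ever exceeds $e^x$ with probability at most $e^{-x}$.

In the proofs, $V_{t,X}$ is defined using the true set $A(X)$. On $\mathcal E$ it equals the vector used by the algorithms.

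## A Proofs for Section 4

### A.1 Proof of Lemma 1

Let $\mathcal E$ be the event that $|D_{ij}-\mathbb ED_{ij}|<\tau$ for all distinct $i,j\ge2$. Each $D_{ij}$ is a sum of $2m$ independent terms with ranges of length $1/m$. Hoeffding's inequality and a union bound give the stated probability.

(i) Run $do(X_i=1)$ and $do(X_i=0)$ with the same thresholds. By induction in topological order, the first run dominates the second, and they differ only at $X_i$ and its descendants. So $\mathbb ED_{ij}=0$ unless $X_i$ is an ancestor of $X_j$. If $X_i$ is a parent of $X_j$, the argument of $f_{X_j}$ is larger in the first run by at least $\theta^*_{\min}$. Hence $\mathbb ED_{ij}\ge\kappa\theta^*_{\min}\ge2\tau$. On $\mathcal E$, the test therefore accepts every edge and accepts only ancestor pairs, so its transitive closure is correct.

(ii) List $A(X)$ in topological order as $Z_1=X_1,Z_2,\dots,Z_d$. Let $y_1$ be the mean of $V_{s,X}$ over a block that does not intervene on $X$; such a block exists because $n\ge3$. For $i\ge2$, let $y_i$ be its mean over the block $do(Z_i=1)$ minus its mean over the block $do(Z_i=0)$. By Cauchy–Schwarz,
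$$|u\cdot y_i|\le2\|u\|_{M_{t,X}}/\sqrt m\qquad(1\le i\le d).$$
The vector $y_i$ lies in $[-1,1]^d$ and has $i$th coordinate $1$. On $\mathcal E$, its earlier coordinates have absolute value at most $\tau$.

Choose $i$ maximizing $4^i|u_i|$. Then $\sum_{k>i}|u_k|\le|u_i|/3$ and $\|u\|_1\le4^n|u_i|/3$. Therefore
$$|u\cdot y_i|\ge\tfrac23|u_i|-\tau\|u\|_1\ge(2\cdot4^{-n}-\tau)\|u\|_1\ge4^{-n}\|u\|_1.\qquad\blacksquare$$

### A.2 Proof of Lemma 2

Fix $X$, drop it from the subscripts, and let $d=|A(X)|$. Put
$$\Gamma=\{0\}\cup\{\pm2^k:k\in\mathbb Z,\ |k|\le K\}.$$
Call a closed interval between consecutive points of $\Gamma$ a *cell*. If $g$ and $\ell$ lie in the same cell, then
$$g\ell\ge0\qquad\text{and}\qquad 3g\ell-\tfrac98\ell^2\ge g^2-3/T^2. \tag{6}$$
Indeed, either $|g|,|\ell|\le1/T$, or the ratio $r=\ell/g$ lies in $[\frac12,2]$, where $3r-\frac98r^2\ge1$.

*The union bound.* Let $\Lambda$ be the set of all $\lambda\in\mathbb R^d$ such that $\lambda\cdot v\in\Gamma$ for $d$ linearly independent vectors $v\in\{0,1\}^d$. These vectors and values determine $\lambda$, so $|\Lambda|\le(2^d|\Gamma|)^d\le T^3$ by (4).

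Let $\eta_s=X^{(s)}-f(\theta^*\cdot V_s)$. Given the past and $V_s\ne0$, this variable is centered and lies in an interval of length $1$. By Hoeffding's lemma, the exponential of
$$S_t(\lambda)=\sum_{s<t}\Big(3\eta_s\,\lambda\cdot V_s-\tfrac98(\lambda\cdot V_s)^2\Big)$$
is a supermartingale for each fixed $\lambda$. Ville's inequality gives
$$S_t(\lambda)\le\kappa^2\rho^2-1\qquad\text{for all }t\le T\text{ and }\lambda\in\Lambda, \tag{7}$$
except with probability at most $eT^3(3n\sqrt T)^{-9}\le1/(nT)$. It now suffices to show that $\mathcal E$ and (7) imply coverage at $X$, since there are $n$ nodes.

*Rounding to a vertex.* Fix $T_1<t\le T$, and put
$$u=\hat\theta_t-\theta^*,\qquad w=u/\max\{1,\|u\|_1\}.$$
For each $v\in\{0,1\}^d$, choose a cell $I_v$ containing $\kappa w\cdot v$. This is possible because $|\kappa w\cdot v|\le\kappa\le T$. The polytope
$$\{\lambda:\lambda\cdot v\in I_v\text{ for all }v\in\{0,1\}^d\}$$
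is bounded and contains $\kappa w$, so it has a vertex $\lambda$. At a vertex, $d$ linearly independent constraints are tight. Hence $\lambda\in\Lambda$.

Write $g_s=\kappa w\cdot V_s$, $\ell_s=\lambda\cdot V_s$ and $\Delta_s=f(\hat\theta_t\cdot V_s)-f(\theta^*\cdot V_s)$. Since $|w\cdot V_s|\le1$, monotonicity and (1) show that $\Delta_s$ is $g_s$ times a factor of at least $1$. Thus $\Delta_s\ell_s\ge g_s\ell_s$. The inner product of (2) with $\lambda$ gives $\sum_{s<t}\eta_s\ell_s=\sum_{s<t}\Delta_s\ell_s$. By (6),
$$S_t(\lambda)\ge\sum_{s<t}\big(3g_s\ell_s-\tfrac98\ell_s^2\big)\ge\kappa^2\|w\|_{M_t}^2-1.$$
Comparing with (7) yields $\|w\|_{M_t}\le\rho$. By Lemma 1(ii) and (4),
$$\|w\|_1\le2\cdot4^n\rho/\sqrt m<1.$$
This forces $w=u$. So $\|u\|_{M_t}\le\rho$, that is, $\theta^*\in\mathcal C_t$. $\blacksquare$

### A.3 Proof of Lemma 3

Run both models with the same thresholds, in a topological order with $Y$ last. Suppose they first differ at $X$. Then $X$ is not intervened on, and $\gamma_X$ lies between $f_X(\theta_X\cdot V_X)$ and $f_X(\theta_X^*\cdot V_X)$. Since $\gamma_X$ is uniform and independent of $V_X$, this has probability at most $\mathbb E\min\{1,L|(\theta_X-\theta_X^*)\cdot V_X|\}$. Sum over $X$. $\blacksquare$

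### A.4 Proof of Lemma 4

Let $\Phi_t=I/n+\sum_{s\le t}W_sW_s^\top$ and $x_t=W_t^\top\Phi_{t-1}^{-1}W_t$, so that $\det\Phi_t=(1+x_t)\det\Phi_{t-1}$. Since $\|u_t\|_{\Phi_{t-1}}^2\le1+\beta\le2\beta$, Cauchy–Schwarz gives
$$\min\{1,(u_t\cdot W_t)^2\}\le2\beta\min\{1,x_t\}\le4\beta\ln(1+x_t).$$
The right side sums to $4\beta\ln\det(n\Phi_T)$. This determinant is at most the product of the diagonal entries, hence at most $(1+nB^2T)^n$. $\blacksquare$

### A.5 Proof of Theorem 5

Since $R(T)\le T$, we may assume $T>\max\{T_1,T_*\}$. Call a round $t>T_1$ *good* if $\mathcal E$ holds and $\theta_X^*\in\mathcal C_{t,X}$ for all $X$. This is determined before round $t$. By Lemmas 1 and 2, the expected number of other rounds is at most
$$T_1+2n^2Te^{-c_0c_1^2T^{1/10}}+1,$$
and each costs at most $1$.

Put $u_{t,X}=\tilde\theta_{t,X}-\theta_X^*$ in good rounds and $u_{t,X}=0$ otherwise. Then always $u_{t,X}\in[-1,1]^{A(X)}$ and $\|u_{t,X}\|_{M_{t,X}}\le2\rho$. In a good round, $\max_a\sigma(a,\theta^*)\le\sigma(a_t,\tilde\theta_t)$. Applying Lemma 3 conditionally on the past, and using $L\ge\kappa$, bounds the regret of the good rounds by
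$$\frac L\kappa\sum_X\mathbb E\sum_{t\le T}\min\{1,\ \kappa|u_{t,X}\cdot V_{t,X}|\}.$$
Now apply Cauchy–Schwarz and Lemma 4, with $W_t=\kappa V_{t,X}$, $B=\kappa$ and $\beta=4\kappa^2\rho^2$. Since $3\le n\le T$ and $\kappa\le T$, the last display is at most
$$4L\rho\,n^{3/2}\sqrt{T\ln(1+T^4)}\le40\,\frac L\kappa\,n^{3/2}\sqrt T\ln T.\qquad\blacksquare$$

## B Proofs for Section 5

### B.1 Proof of Proposition 6

Let $N=T_1$. Rewrite the regression for $Y$ in the features $z=(1,2X_2-1,\dots,2X_n-1)$. This halves the coefficients with index $i\ge2$. They remain zero for the true weights and nonnegative for every feasible weight vector.

The matrix $\Sigma=N^{-1}\sum_{s\le N}z_sz_s^\top$ has mean $I$, because opposite interventions cancel. Each entry has variance at most $1/N$, so $\mathbb E\|\Sigma-I\|_F^2\le n^2/N\to0$. The estimation error in these coordinates is $N^{-1/2}\Sigma^{-1}\xi$, where
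$$\xi=N^{-1/2}\sum_{s\le N}\big(Y^{(s)}-\tfrac12\big)z_s.$$

The variables $Y^{(s)}-\frac12$ are independent, uniform on $\{\pm\frac12\}$, and independent of the features. Given the features, $\|\xi\|_2^2$ has mean $n/4$ and variance at most $\|\Sigma\|_F^2/8$. Also $\mathbb E\xi_1^2=1/4$. Hence $n^{-1}\sum_{i\ge2}\xi_i^2\to1/4$ in probability.

By symmetry, with probability at least $1/2$ the negative coordinates contribute at least half of this sum. Since $\|\Sigma-I\|_F\to0$ in probability, it follows that with probability at least $1/2-o(1)$,
$$\min_{\theta\in[0,1]^n}\|\theta-\hat\theta_{N+1,Y}\|_{M_{N+1,Y}}^2\ge\big(\tfrac18-o(1)\big)n.$$
But $\rho^2=O(\ln n)$. $\blacksquare$

### B.2 Proof of Lemma 7

Call a prefix *heavy* if its $Q$-probability exceeds four times its $P$-probability. Define a law $Q'$ with success probabilities $q_j'=q_j$ until a heavy prefix appears, and $q_j'=p_j$ afterwards.

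Let $F$ be the set of strings with a heavy prefix. Then $Q=Q'$ outside $F$. Summing over minimal heavy prefixes gives $Q'(F)=Q(F)\ge4P(F)$. Therefore
$$\mathrm{TV}(Q,Q')\le Q'(F)\le\tfrac43\big(Q'(F)-P(F)\big)\le\tfrac43\mathrm{TV}(P,Q'),$$
and so $\mathrm{TV}(P,Q)\le\frac73\mathrm{TV}(P,Q')$.

Telescoping over the prefix length gives
$$1-\sum_x\sqrt{P(x)Q'(x)}=\sum_j\sum_{x_{<j}}\sqrt{P(x_{<j})Q'(x_{<j})}\;h(p_j,q_j')\le2\,\mathbb E_P\sum_jh(p_j,q_j).$$
The inequality holds because a term vanishes unless $q_j'=q_j$ and $Q'(x_{<j})\le4P(x_{<j})$. By Cauchy–Schwarz, $\mathrm{TV}(P,Q')^2$ is at most twice the left side. This proves the lemma with constant $14/3$. $\blacksquare$

### B.3 Proof of Theorem 8

We may assume $T>\max\{n,T_0\}$, since $R(T)\le T$. By Lemma 1, the first $T_0$ rounds and the failure of $\mathcal E$ account for the last two terms. Condition on an initialization in $\mathcal E$, and consider only the later rounds.

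*Discretization.* Replace each $\theta_X^*$ by its representative in $\mathcal N_X$. Each conditional probability changes by at most $\epsilon=L/(\kappa nT^2)$. With shared thresholds, the two runs of the algorithm differ with probability at most $nT\epsilon$, and the mean reward of each action changes by at most $n\epsilon$. The regret thus changes by at most $2L/\kappa$. So we may assume $\theta_X^*\in\mathcal N_X$.

*Likelihoods.* Fix $X$, drop it from the subscripts, and consider only rounds in which it is not intervened on. Put $p_t=f(\theta^*\cdot V_t)$ and $h_t(\theta)=h(p_t,f(\theta\cdot V_t))$. For each $\theta\in\mathcal N$, both
$$\frac{\mathcal L_t(\theta)}{\mathcal L_t(\theta^*)}\qquad\text{and}\qquad\sqrt{\frac{\mathcal L_t(\theta)}{\mathcal L_t(\theta^*)}}\,\exp\Big(\sum_{s\le t}h_s(\theta)\Big)$$
are nonnegative supermartingales, the second because $(1-h)e^h\le1$.

Let $\mathcal G$ be the event that all these processes, for all nodes, stay at most $e^\alpha$. By Ville's inequality, $\Pr(\mathcal G^c)\le2n(nT)^{2n}e^{-\alpha}\le1/T$. On $\mathcal G$, the vector $\theta^*$ is never deleted. Moreover, each $\theta\in\mathcal C_t$ has $\mathcal L_{t-1}(\theta)\ge e^{-\alpha}\mathcal L_{t-1}(\theta^*)$, so
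$$\sum_{s<t}h_s(\theta)\le3\alpha/2. \tag{8}$$

*Widths.* Work on $\mathcal G$. Let $r_t=\min\{p_t,1-p_t\}$ and $\phi_t(z)=z^2/(r_t+z)$, with $\phi_t(0)=0$. If $z=|p_t-q|>0$, then
$$2h(p_t,q)=\frac{z^2}{(\sqrt{p_t}+\sqrt q)^2}+\frac{z^2}{(\sqrt{1-p_t}+\sqrt{1-q})^2}.$$
Both denominators are at least $(r_t+z)/2$, and one is at most $4(r_t+z)$. Hence $\phi_t(z)/8\le h(p_t,q)\le2\phi_t(z)$. The function $\phi_t$ is increasing, and $\phi_t(cz)\le c^2\phi_t(z)$ for $c\ge1$. For $u=\kappa(\theta-\theta^*)$, inequality (5) now gives
$$\tfrac18\phi_t(|u\cdot V_t|)\le h_t(\theta)\le2(L/\kappa)^2\phi_t(|u\cdot V_t|). \tag{9}$$

Choose $u_t\in\kappa(\mathcal C_t-\theta^*)\subseteq[-1,1]^{A(X)}$ maximizing $|u\cdot V_t|$, and call the maximum $b_t$. By (5), $b_t\le1$. Set
$$W_t=V_t\big/\sqrt{r_t+b_t+1/T}.$$
The sets $\mathcal C_t$ decrease, so $|u_t\cdot V_s|\le b_s$ for $s<t$. By (8) and (9),
$$\sum_{s<t}(u_t\cdot W_s)^2\le\sum_{s<t}\phi_s(|u_t\cdot V_s|)\le12\alpha.$$
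Also $\phi_t(b_t)-1/T\le(u_t\cdot W_t)^2\le1$. Lemma 4 with $B=\sqrt T$, together with (9), yields
$$\sum_th_t(\tilde\theta_t)\le2(L/\kappa)^2\big(48\alpha n\ln(1+nT^2)+1\big)=O\big((L/\kappa)^2n^2\ln^2T\big). \tag{10}$$

*Regret.* If no true weight vector has been deleted before round $t$, let $H_t=\sum_Xh_{t,X}(\tilde\theta_{t,X})$, summed over the nodes not intervened on. Optimism and Lemma 7 bound the regret of such a round by $5\sqrt{\mathbb E[H_t\mid\text{past}]}$. In the other rounds put $H_t=0$; these rounds contribute at most $T\Pr(\mathcal G^c)\le1$ in total.

Since $H_t\le n$ always, summing (10) over the nodes gives $\mathbb E\sum_tH_t=O((L/\kappa)^2n^3\ln^2T)$. By Cauchy–Schwarz, the regret after initialization is at most
$$\frac{2L}\kappa+1+5\Big(T\,\mathbb E\sum_tH_t\Big)^{1/2}=O\Big(\frac L\kappa\,n^{3/2}\sqrt T\ln T\Big),$$
with an absolute implied constant. $\blacksquare$
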